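\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\Cov{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of grouping samples of stationary processes according to the distribution that generated them. For an unknown number of clusters, the existing consistent algorithms require a bound on the mixing rates of the data. We show that no such bound is needed: a single algorithm, with nothing to tune, is strongly consistent for all $\alpha$-mixing processes, however slowly they mix and however the samples depend on each other. Its running time is almost linear in the length of the samples. If the mixing rate happens to be polynomial, its probability of error decays with an exponent that cannot be improved even by knowing the rate and the number of clusters. We also give two necessary and sufficient conditions. The first describes the classes of finite-valued processes for which weakly consistent clustering is possible in the presence of ergodic outliers. The second describes the information about the target that can replace the number of clusters when only ergodicity is assumed.
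\end{abstract}

\section{Introduction}
In most clustering problems it is debatable what the right answer is. When the objects to be clustered are time series, there is a natural right answer, proposed by Ryabko \cite{Ryabko:10clust}: samples belong together exactly when they have the same distribution. An algorithm receives $N$ samples, generated by $k$ unknown processes, and has to recover this partition as the samples get longer. It is weakly consistent if its probability of error tends to 0, and strongly consistent if almost surely it errs only finitely often. The case $N=2$ with $k$ unknown is the classical problem of homogeneity testing.

What can be achieved depends on whether $k$ is given. If it is, Theorem~1 of \cite{Ryabko:10clust} provides strong consistency for jointly stationary ergodic samples, and Khaleghi, Ryabko, Mary and Preux \cite{Khaleghi:16} showed that ergodicity of the marginal distributions is enough. If $k$ is not given, then even weak consistency is impossible for ergodic processes, and already for $B$-processes \cite{Ryabko:10discr}. The known remedy is to assume a speed of convergence. Theorem~2 of \cite{Ryabko:10clust} gives weak consistency for bounded samples, provided that the algorithm knows a sequence $\alpha_n\to0$ bounding the $\alpha$-mixing coefficients of their joint distribution. The sequence is used to set a threshold, below which the distance between two samples is attributed to chance. To our knowledge, the later results for unknown $k$ in this framework also rest on quantitative mixing assumptions \cite{RyabkoMary:12,Khaleghi:16,Ryabko:19}.

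Some neighbouring problems have been treated without prescribed rates. Khaleghi and Lugosi \cite{Khaleghi:23} estimate mixing coefficients, and test bounds on them, when the coefficients are summable. Yao and Zhou \cite{YaoZhou:26} give a weakly consistent test of independence under a qualitative spectral condition. Neither work addresses equality of distributions. Note also that, for ergodic processes, the existence of a weakly consistent test does not in general imply that of a strongly consistent one \cite{Yao:26}.

In this work we show that {\em neither the number of clusters nor the mixing rate has to be known}. One algorithm is strongly consistent whenever each sample is $\alpha$-mixing (Theorem~\ref{th:main}). The samples may be unbounded, and their joint distribution need not be mixing or even stationary. A sample that is alone in its cluster only has to be stationary ergodic. The result covers all $\beta$-mixing and $\varphi$-mixing processes, and in particular all functions of stationary irreducible aperiodic Markov chains with countably many states (see \cite{Bradley:05}). On the other hand, $\alpha$-mixing cannot be weakened to triviality of the tail, or to mixing in the sense of ergodic theory, since the $B$-processes of \cite{Ryabko:10discr} have both properties.

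The algorithm compares initial segments of two samples at many different lengths, and links the samples if they are close at {\em one} of these lengths. Without a rate, we cannot tell when the frequencies in a sample are close to the probabilities. For clustering, however, it suffices that they are close to some non-random values: two samples with the same distribution then share the same bias, which cancels. Among sufficiently many lengths there is always one at which the frequencies in a block of the past nearly coincide with those in a block of the future. If the process is mixing, these blocks are also nearly independent, and random variables that are both nearly equal and nearly independent are nearly constant. The precision obtained in this way is controlled by the number of lengths tried. The unknown rate affects only the probability of failure.

Several ingredients are borrowed. Our distance is a quadratic version of the distributional distance \cite{Gray:88,Ryabko:10clust}, and is a distance between mean embeddings in the sense of \cite{Gretton:12}. Finding a good length by the pigeonhole principle is the device behind the quantitative (``metastable'') forms of the mean ergodic theorem, see \cite{Avigad:10}. For the necessary and sufficient conditions (Theorems~\ref{th:iff} and~\ref{th:anti}) we examine ergodic decompositions of limit points, as in \cite{Ryabko:12}, and use Baire category, as in \cite{Dembo:94,YaoZhou:26}.

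\section{Preliminaries}
A process is a probability measure on $A^\infty$, where $A=\R$ unless stated otherwise. Write $\cS$ for the stationary processes, $\cE$ for the stationary ergodic ones, and $X_{s..t}$ for $X_s,\dots,X_t$. Stationary processes are extended to negative times when convenient. Let $\cF_u=\sigma(X_s:s\le u)$. For $\rho\in\cS$ define
$$
\alpha_\rho(g)=\sup_{E\in\cF_0,\ E'\in\sigma(X_s:s\ge g)}|\rho(E\cap E')-\rho(E)\rho(E')|,
$$
$$
a_\rho(r)=\frac1r\Big(1+\sum_{g=1}^r\alpha_\rho(g)\Big).
$$
Both sequences are non-increasing, and $\alpha_\rho(r)\le a_\rho(r)$. The process is {\em $\alpha$-mixing} if $\alpha_\rho(g)\to0$. In this case it is ergodic and $a_\rho(r)\to0$. We omit the index $\rho$ when it is clear. We use Ibragimov's inequality \cite{Ibragimov:62}: if $f$ is $\cF_u$-measurable, $f'$ is $\sigma(X_s:s\ge u+g)$-measurable, and both take values in $[-1,1]$, then
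\begin{equation}\label{eq:ibr}
|\Cov(f,f')|\le4\alpha(g).
\end{equation}

For $m,l\ge1$, let $B^{m,l}$ be the partition of $\R^m$ into half-open dyadic cubes of side $2^{-l}$, and let $w_m=2^{-m}$. Let $H$ be the Hilbert space of square-summable real arrays indexed by the triples $(m,l,B)$, $B\in B^{m,l}$. To a sequence $X$ and a time $s$ we attach the unit vector $\Phi_s\in H$ with coordinates
$$
\Phi_s(m,l,B)=\sqrt{w_mw_l}\;\mathbb I\{X_{s+1..s+m}\in B\}.
$$
For $\rho\in\cS$ put $\bar\rho=\E_\rho\Phi_0$, and abbreviate $\rho(X_{1..m}\in B)$ to $\rho(B)$.

\begin{definition}[quadratic distributional distance]
For $\rho,\rho'\in\cS$ let
$$
d(\rho,\rho')=\|\bar\rho-\bar\rho'\|=\Big(\sum_{m,l\ge1}w_mw_l\sum_{B\in B^{m,l}}(\rho(B)-\rho'(B))^2\Big)^{1/2}.
$$
\end{definition}
The probabilities of the cubes determine the process, so $d$ is a metric. Each inner sum is at most 2, whence $d\le\sqrt2$. Let $\Pi_j$ be the orthogonal projection on the coordinates with $m,l\le j$. The remaining pairs $(m,l)$ have total weight at most $2\cdot2^{-j}$, and $4\cdot2^{-j}\le1/j$ for $j\ge4$. Therefore
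\begin{equation}\label{eq:tail}
\|\Pi_j(\bar\rho-\bar\rho')\|\ge d(\rho,\rho')-j^{-1/2}\qquad(j\ge4).
\end{equation}

The weighted frequencies in a block, and their variance, are denoted
$$
M_{p,t}=\frac1t\sum_{s=p}^{p+t-1}\Phi_s,\qquad M_t=M_{0,t},\qquad v_\rho(t)=\E_\rho\|M_t-\bar\rho\|^2 .
$$
The vector $\Pi_jM_{p,t}$ takes countably many values and depends only on $X_{p+1..p+t+j-1}$. If $\rho\in\cE$, then
\begin{equation}\label{eq:erg}
\|M_t-\bar\rho\|\to0\quad\rho\text{-a.s.},\qquad v_\rho(t)\to0 .
\end{equation}
Indeed, each coordinate converges by the ergodic theorem. Scheff\'e's lemma gives convergence in norm within each partition, and the rest follows by dominated convergence.

\begin{lemma}[deviations of frequencies]\label{l:var}
For every $\rho\in\cS$, $t\in\N$ and $\theta>0$:
\begin{itemize}
\item[(i)] $\E\|M_{0,t}-M_{-t,t}\|^2=4(v(t)-v(2t))$;
\item[(ii)] $\rho(\sup_{q\in\N}\|M_{qt}-\bar\rho\|>\theta)\le v(t)/\theta^2$;
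\item[(iii)] $v(t)\le8a(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply the parallelogram identity to $M_{0,t}-\bar\rho$ and $M_{-t,t}-\bar\rho$, whose sum is $2(M_{-t,2t}-\bar\rho)$, and take expectations.

(ii) The sequence $Z_i=\|M_{it,t}-\bar\rho\|^2$ is stationary and non-negative, with mean $v(t)$. By convexity, $\|M_{qt}-\bar\rho\|^2\le q^{-1}\sum_{i=0}^{q-1}Z_i$. By the maximal ergodic inequality, the supremum of these averages exceeds $\theta^2$ with probability at most $\E Z_0/\theta^2$.

(iii) Fix $m,l$. Let $\xi_B$, $B\in B^{m,l}$, be independent symmetric signs, and let $f_\xi$ be the function equal to $\xi_B$ on $B$. Then
\begin{align*}
c_{m,l}(s)&:=\sum_{B\in B^{m,l}}\Cov\big(\mathbb I\{X_{1..m}\in B\},\mathbb I\{X_{s+1..s+m}\in B\}\big)\\
&=\E_\xi\Cov\big(f_\xi(X_{1..m}),f_\xi(X_{s+1..s+m})\big).
\end{align*}
Hence $|c_{m,l}(s)|\le1$ for all $s$, and $|c_{m,l}(s)|\le4\alpha(s+1-m)$ for $s\ge m$ by~(\ref{eq:ibr}). Since $\sum_m mw_m=2$,
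$$
v(t)\le\frac2t\sum_{m,l}w_mw_l\sum_{s=0}^{t-1}|c_{m,l}(s)|\le\frac2t\Big(2+4\sum_{g=1}^t\alpha(g)\Big)\le8a(t).
$$
\end{proof}

It will be essential that the next bound does not depend on the dimension of the space.

\begin{lemma}[nearly equal and nearly independent]\label{l:dec}
Let $\rho\in\cS$, and let $V,V'$ be random vectors with countably many values in a real Hilbert space. Suppose that $V'$ is $\cF_u$-measurable and $V$ is $\sigma(X_s:s\ge u+g)$-measurable. Then there is a non-random vector $c$ such that
$$
\rho(\|V-c\|>1)\le2\,\E\|V-V'\|^2+16\alpha(g).
$$
\end{lemma}
\begin{proof}
We use the classical Fourier representation of the Gaussian kernel $\kappa(z,z')=\exp(-\|z-z'\|^2)$. Let $G(z)$ be a centred Gaussian family with covariance $2\langle z,z'\rangle$, indexed by the values of $V$ and $V'$, and independent of the process. Then
$$
\kappa(z,z')=\E_G\big[\cos G(z)\cos G(z')+\sin G(z)\sin G(z')\big].
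$$
Let $V''$ be distributed as $V'$ and independent of $V$ and $G$. Apply~(\ref{eq:ibr}) to each of the two products for fixed $G$, and then average over $G$. This gives $|\E\kappa(V,V')-\E\kappa(V,V'')|\le8\alpha(g)$. Since $1-e^{-x}\le x$,
$$
\E[1-\kappa(V,V'')]\le\E\|V-V'\|^2+8\alpha(g).
$$
By independence, the same bound holds with $V''$ replaced by one of its values $c$. Finally, $1-\kappa(V,c)>1/2$ whenever $\|V-c\|>1$, so Markov's inequality gives the statement.
\end{proof}

\section{Main results}
Let $X^1,\dots,X^N$ be infinite random sequences on a common probability space with measure $P$, where $X^i$ has distribution $\rho_i\in\cE$. Nothing else is assumed about $P$. We observe the samples $\x_i=X^i_{1..n_i}$, and put $n=\min_in_i$. The {\em target clustering} $I$ is the partition of $\{1..N\}$ in which $i$ and $i'$ are together if and only if $\rho_i=\rho_{i'}$. Let $k$ be the number of its clusters, and let $I^+$ be the union of the clusters that have at least two elements. Set
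$$
\Delta=\min\{d(\rho_i,\rho_{i'}):\rho_i\ne\rho_{i'}\},
$$
with $\Delta=\infty$ if $k=1$. A {\em clustering function} is a measurable map from samples to partitions of $\{1..N\}$.

\begin{definition}[consistency \cite{Ryabko:10clust}]
A clustering function $F$ is strongly consistent if, $P$-almost surely, $F(\x_1,\dots,\x_N)=I$ for all sufficiently large $n$. It is weakly consistent if $P(F(\x_1,\dots,\x_N)\ne I)\to0$ as $n\to\infty$.
\end{definition}

\subsection{Unknown number of clusters, unknown rates}
The algorithm works in stages, each with its own set of lengths. A {\em schedule} is a sequence of integers with $b_1\ge1$ and $b_{j+1}\ge b_j+j$. Put
$$
r_j=2^{b_j},\qquad W_j=\{2^b:b_j\le b<b_{j+1}\}.
$$
The sets $W_j$ are disjoint, $|W_j|\ge j$, and $b_j\ge j$. For $n\ge r_2$ let $j(n)$ be the largest $j$ with $r_{j+1}\le n$.

The {\em default schedule} is $b_j=1+j(j-1)/2$. For it, with $j=j(n)$,
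\begin{equation}\label{eq:def}
|W_j|=j\le\sqrt{2\log_2n},\qquad r_j>n2^{-2j-1}=n^{1-o(1)}.
\end{equation}
Other schedules are needed only in Section~\ref{s:iff}.

\begin{definition}[$\check d_j$]
For samples $\x,\y$ of length at least $r_{j+1}$ let
$$
\check d_j(\x,\y)=\min_{t\in W_j}\|\Pi_jM_t(\x)-\Pi_jM_t(\y)\|.
$$
\end{definition}
Only the first $r_{j+1}$ symbols are used, since $t+j\le2t\le r_{j+1}$ for $t\in W_j$. By~(\ref{eq:tail}) and~(\ref{eq:erg}), for every schedule,
\begin{equation}\label{eq:conv}
\check d_{j(n)}(\x_i,\x_{i'})\to d(\rho_i,\rho_{i'})\quad P\text{-a.s.}
\end{equation}

Algorithm~\ref{alg} links the samples that are close in this sense. Its output depends on the lengths only through $j=j(n)$, and is denoted $T_j$. For $n<r_2$ the output is arbitrary.

\begin{algorithm}
\caption{Unknown number of clusters, unknown mixing rates}
\label{alg}
\begin{algorithmic}
\STATE INPUT: samples $\x_1,\dots,\x_N$.
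\STATE $n:=\min_in_i$, $j:=j(n)$.
\FOR{all pairs $i<i'$}
\STATE Link $i$ and $i'$ if $\check d_j(\x_i,\x_{i'})\le j^{-1/2}$.
\ENDFOR
\STATE OUTPUT: the connected components of the resulting graph.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[complexity]
With the default schedule, Algorithm~\ref{alg} takes $O(N^2n\log^2n)$ arithmetic operations, comparisons and roundings.
\end{proposition}
\begin{proof}
Fix two samples and $l\le j$. We give integer labels to the cubes of $B^{m,l}$ that the samples visit. For $m=1$ this is done by sorting the numbers $\lfloor2^lX_s\rfloor$. To pass from $m$ to $m+1$, sort the pairs formed by the label of an $m$-tuple and the label of the next symbol. Each step costs $O(n\log n)$. Given the labels, the contribution of $(m,l)$ to the squared distance at length $t$ costs $O(t)$, and $\sum_{t\in W_j}t\le n$. There are $j^2=O(\log n)$ pairs $(m,l)$ and fewer than $N^2$ pairs of samples.
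\end{proof}

The following lemma is the main step. The precision in it is the same for all stationary processes, and the probability does not grow with the number of stages.

\begin{lemma}[good lengths exist]\label{l:good}
Fix a schedule, $\rho\in\cS$, and $1\le J\le L$. There are non-random $t_j\in W_j$ and $c_j\in H$, $j=J..L$, such that
$$
\rho\Big(\|\Pi_jM_{t_j}-c_j\|>\frac1{2\sqrt j}\ \text{ for some }j\in\{J..L\}\Big)\le2600\,a_\rho(r_J).
$$
\end{lemma}
\begin{proof}
At each stage we choose a length at which the future resembles the distant past. We then apply Lemma~\ref{l:dec} just once, to all the stages together.

Write $r=r_J$ and $a=a_\rho(r)$. For $j\ge J$ and $t\in W_j$, put $g=r+j$ and
$$
D(t)=\E\|M_{0,t}-M_{-t-g,t}\|^2 .
$$
Splitting the sum $\sum_{s=-t-g}^{-1}\Phi_s$ in two ways gives
$$
M_{-t,t}-M_{-t-g,t}=\frac gt\,(M_{-g,g}-M_{-t-g,g}).
$$
The expected squared norm of this vector is at most $4(g/t)^2v(g)$. Also $v(g)\le8a_\rho(g)\le8a$ by Lemma~\ref{l:var}(iii). Using $\|z+z'\|^2\le2\|z\|^2+2\|z'\|^2$ and Lemma~\ref{l:var}(i), we get
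\begin{equation}\label{eq:D}
D(t)\le8(v(t)-v(2t))+64a\Big(\frac{r+j}t\Big)^2 .
\end{equation}

Sum~(\ref{eq:D}) over all $j\ge J$ and $t\in W_j$, that is, over $t=2^qr$, $q\ge0$. The first terms telescope to at most $8v(r)\le64a$. For the second terms, if $2^qr\in W_j$ then $j\le b_j\le b_J+q$. Since $b_J/r\le1/2$ and $r\ge2$, this gives $(r+j)/t\le(3+q)2^{-q-1}$. Moreover, $\sum_{q\ge0}(3+q)^24^{-q-1}=104/27<4$. Thus the sum of all the $D(t)$ is at most $64a+256a=320a$.

Let $t_j$ minimize $D$ over $W_j$. Since $|W_j|\ge j$,
\begin{equation}\label{eq:sum}
\sum_{j=J}^LjD(t_j)\le320a .
\end{equation}
In the orthogonal sum of $L-J+1$ copies of $H$ consider the vectors
$$
V=\big(2\sqrt j\,\Pi_jM_{0,t_j}\big)_{j=J..L},\qquad
V'=\big(2\sqrt j\,\Pi_jM_{-t_j-r-j,\,t_j}\big)_{j=J..L}.
$$
Both take countably many values. The first depends only on $X_s$ with $s\ge1$, and the second only on $X_s$ with $s\le-r-1$. By~(\ref{eq:sum}), $\E\|V-V'\|^2\le1280a$. Lemma~\ref{l:dec} provides a vector $c$ with
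$$
\rho(\|V-c\|>1)\le2560a+16\alpha(r)\le2600a .
$$
Write $c=(2\sqrt j\,c_j)_{j=J..L}$. If $\|V-c\|\le1$, then each component of $V-c$ has norm at most 1, which is the statement.
\end{proof}

\begin{theorem}[Algorithm~\ref{alg} is strongly consistent]\label{th:main}
Suppose that each sample is generated by a stationary ergodic distribution, and that every distribution that generates more than one sample is $\alpha$-mixing. Then Algorithm~\ref{alg}, with the default or any other schedule, is strongly consistent. Moreover, for every integer $J>16/\Delta^2$,
\begin{equation}\label{eq:main}
P(T_j\ne I\text{ for some }j\ge J)\le2600\sum_{i\in I^+}a_{\rho_i}(r_J)+\frac{16}{\Delta^2}\sum_{i=1}^Nv_{\rho_i}(r_J).
\end{equation}
The right-hand side is at most $(2600+128\Delta^{-2})\sum_{i=1}^Na_{\rho_i}(r_J)$.
\end{theorem}
Note that the algorithm is given none of $k$, $\Delta$ and $\alpha_{\rho_i}$, and that~(\ref{eq:main}) bounds the probability of ever making an error once $n\ge r_{J+1}$.

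\begin{proof}
First consider samples from the same cluster. Fix $L\ge J$. For each cluster with at least two elements, apply Lemma~\ref{l:good} to its distribution. The resulting $t_j$ and $c_j$ are common to all the samples of that cluster. By the union bound, outside an event of probability at most $2600\sum_{i\in I^+}a_{\rho_i}(r_J)$, any two samples $\x_i,\x_{i'}$ of one cluster satisfy
$$
\check d_j(\x_i,\x_{i'})\le\|\Pi_jM_{t_j}(\x_i)-c_j\|+\|\Pi_jM_{t_j}(\x_{i'})-c_j\|\le j^{-1/2}
$$
for all $j=J..L$. The events ``some pair from one cluster is not linked at some stage $j\in\{J..L\}$'' increase with $L$, and the bound on their probability does not depend on $L$. So it also holds for their union.

Next consider samples from different clusters. If there are any, then $\Delta\le\sqrt2$, so $J>8$. Every length used at a stage $j\ge J$ is a multiple of $r_J$. By Lemma~\ref{l:var}(ii), outside an event of probability at most $16\Delta^{-2}\sum_iv_{\rho_i}(r_J)$, we have $\|M_t(X^i)-\bar\rho_i\|\le\Delta/4$ for all these lengths $t$ and all $i$. Since $j^{-1/2}<\Delta/4$, for $\rho_i\ne\rho_{i'}$ we then obtain from~(\ref{eq:tail})
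$$
\check d_j(\x_i,\x_{i'})\ge\Delta-j^{-1/2}-\Delta/2>\Delta/4>j^{-1/2}.
$$

Outside the two exceptional events, the linked pairs at every stage $j\ge J$ are exactly the pairs from one cluster. This proves~(\ref{eq:main}), and the last assertion follows from Lemma~\ref{l:var}(iii). As $J\to\infty$, the first sum in~(\ref{eq:main}) tends to 0 by mixing and the second by~(\ref{eq:erg}). Strong consistency follows.
\end{proof}

\noindent{\bf The price of not knowing the rates.}
The bound~(\ref{eq:main}) is meant for slowly mixing processes. When the mixing is faster, the same algorithm takes advantage of it. For polynomial rates, nothing is lost in the exponent.

\begin{proposition}[speed of convergence]\label{p:rate}
\begin{itemize}
\item[(i)] Suppose that $\alpha_{\rho_i}(g)\le\alpha_g$ for all $i$ and $g$. With the default schedule, for every $j>16/\Delta^2$ and every power of two $g\in[j,r_j/2]$,
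$$
P(T_j\ne I)\le Nj\big(4g\,e^{-r_j/(256gj)}+170\sqrt j\,\alpha_g\big).
$$
In particular, if $\alpha_g=g^{-\gamma}$ with $\gamma>0$, then the probability of error is at most $Nn^{-\gamma+o(1)}$.
\item[(ii)] For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For every clustering function and every $n$, there are three independent binary samples of length $n$, with $k=2$, $\Delta\ge1/2$ and $\alpha_{\rho_i}(g)\le g^{-\gamma}$, on which the probability of error is at least $c_\gamma n^{-\gamma}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\theta=1/(4\sqrt j)$. If $\|\Pi_j(M_t(X^i)-\bar\rho_i)\|\le2\theta$ for all $i$ and all $t\in W_j$, then $T_j=I$ by the triangle inequality and~(\ref{eq:tail}). There are $Nj$ such pairs $(i,t)$. Fix one of them and drop the index $i$.

We use a standard decomposition into interleaved martingales. Put $Y_s=\Pi_j(\Phi_s-\bar\rho)$ and $R_s=\E[Y_s|\cF_{s-g}]$. The vector $Y_s-R_s$ has norm at most 2, is $\cF_{s+g}$-measurable, and has mean zero given $\cF_{s-g}$. So, along each residue class modulo $2g$, the indices $s=0..t-1$ give $q=t/(2g)$ martingale differences. By \cite[Theorem~3.5]{Pinelis:94}, the average of $q$ martingale differences of norm at most 2 in a Hilbert space has norm above $\theta$ with probability at most $2e^{-q\theta^2/8}$. The union bound over the residue classes gives
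$$
\rho\Big(\Big\|\frac1t\sum_{s=0}^{t-1}(Y_s-R_s)\Big\|>\theta\Big)\le4g\,e^{-r_j/(256gj)}.
$$

To bound $R_s$, fix $m,l$ and let $z_B=\rho(X_{s+1..s+m}\in B|\cF_{s-g})-\rho(B)$. With $\xi$ and $f_\xi$ as in Lemma~\ref{l:var}, Khintchine's inequality gives $(\sum_Bz_B^2)^{1/2}\le\sqrt3\,\E_\xi|\sum_B\xi_Bz_B|$. For fixed $\xi$, the expectation of $|\sum_B\xi_Bz_B|$ equals the covariance of $f_\xi(X_{s+1..s+m})$ with the sign of this sum. By~(\ref{eq:ibr}) it is at most $4\alpha_g$. Since $\sum_{m,l}\sqrt{w_mw_l}<6$, we get $\E\|R_s\|\le42\alpha_g$. By Markov's inequality, the average of the $R_s$ has norm above $\theta$ with probability at most $168\sqrt j\,\alpha_g$. This proves the bound. For the last claim, take for $g$ the largest power of two not exceeding $r_j/\log^3n$, and use~(\ref{eq:def}).

(ii) Let $c=\frac12\min\{1,\inf_{u>0}e^uu^{-\gamma}\}$ and $p=cn^{-\gamma}$. Let $\rho$ be the stationary binary Markov chain that at each step keeps its value with probability $1-1/n$, and otherwise draws a new Bernoulli($p$) value. By the Markov property,
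$$
\alpha_\rho(g)\le\Cov(X_0,X_g)\le pe^{-g/n}\le g^{-\gamma}.
$$
Let $\delta_0$ and $\delta_1$ be the two constant processes. The terms with $m=1$ show that $d(\rho,\delta_1)\ge1-p\ge1/2$. Thus the triples $(\rho,\rho,\delta_1)$ and $(\delta_0,\delta_1,\delta_1)$ both satisfy the conditions, and their targets differ. The input $(0^n,1^n,1^n)$ has probability 1 under the second triple. Under the first it has probability at least $p(1-p)(1-1/n)^{2(n-1)}\ge p/(2e^2)$. The answer on this input is wrong for one of the two triples, so we can take $c_\gamma=c/(2e^2)$.
\end{proof}

\subsection{Beyond mixing}\label{s:iff}
We now determine which classes $\cC\subset\cE$ can take the place of the $\alpha$-mixing processes in Theorem~\ref{th:main}, if weak consistency is sought. Call a clustering function {\em weakly consistent for $\cC$} if it is weakly consistent whenever $\rho_i\in\cE$ for all $i$ and $\rho_i\in\cC$ for $i\in I^+$. Thus, as in Theorem~\ref{th:main}, arbitrary ergodic outliers are allowed.

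In this subsection $A$ is a finite set of integers. Then $d$ metrizes weak convergence, and $\cS$ is compact. Every $\mu\in\cS$ has a unique ergodic decomposition $\mu=\int\rho\,d\Lambda_\mu(\rho)$, where $\Lambda_\mu$ is a probability measure on $\cE$ (see \cite{Gray:88}). Let
$$
\pi(\mu)=\max_{\rho\in\cE}\Lambda_\mu(\{\rho\})
$$
be the weight of the heaviest ergodic component of $\mu$.

\begin{theorem}[criterion for unknown $k$]\label{th:iff}
For every $\cC\subset\cE$ the following are equivalent.
\begin{itemize}
\item[(a)] Some clustering function is weakly consistent for $\cC$ in the case of two independent samples of equal length.
\item[(b)] For every $\epsilon>0$, the class $\cC$ can be covered by countably many closed subsets of $\cS$ on which $\pi\ge1-\epsilon$.
\item[(c)] There is a schedule with which Algorithm~\ref{alg} is weakly consistent for $\cC$, for all $N$ and all joint distributions of the samples.
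\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

Assume (a). For $\mu,\mu'\in\cS$, let $f_n(\mu,\mu')$ be the probability that two independent samples of length $n$ from $\mu$ and $\mu'$ are put together. This function is continuous. Hence the sets
$$
K_h=\{\mu\in\cS:f_n(\mu,\mu)\ge1-\epsilon\text{ for all }n\ge h\},\qquad h\in\N,
$$
are closed, and by (a) they cover $\cC$. Also by (a), $f_n(\rho,\rho')\to0$ for distinct $\rho,\rho'\in\cE$. For $\mu\in K_h$, dominated convergence now gives
\begin{align*}
1-\epsilon&\le\limsup_n\iint f_n(\rho,\rho')\,d\Lambda_\mu(\rho)\,d\Lambda_\mu(\rho')\\
&\le(\Lambda_\mu\times\Lambda_\mu)(\rho=\rho')=\sum_\rho\Lambda_\mu(\{\rho\})^2\le\pi(\mu).
\end{align*}
This is (b).

Assume (b). For each $q\in\N$ let $K_{q,h}$, $h\in\N$, be closed sets that cover $\cC$ and on which $\pi\ge1-1/q$. Let $\Gamma_{q,h}$ be the set of distributions of pairs $(X,Y)\in A^\infty\times A^\infty$ whose two marginals are equal and belong to $K_{q,h}$. This set is weakly compact.

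We construct the schedule by induction, starting with $b_1=1$. Given $b_j$, consider the events
$$
E_b=\big\{\|\Pi_jM_{2^s}(X)-\Pi_jM_{2^s}(Y)\|>j^{-1/2}\text{ for all }s=b_j..b-1\big\}.
$$
They decrease with $b$, and each depends on finitely many symbols. Let $Q\in\Gamma_{q,h}$. Its marginal has an ergodic component $\rho$ of weight at least $1-1/q$. By~(\ref{eq:erg}), with $Q$-probability at least $1-2/q$ both $M_t(X)$ and $M_t(Y)$ converge to $\bar\rho$. Therefore $\lim_bQ(E_b)\le2/q$.

Thus the open sets $\{Q:Q(E_b)<3/q\}$, which increase with $b$, cover $\Gamma_{q,h}$. By compactness, one of them contains it. So we can choose $b_{j+1}\ge b_j+j$ such that
$$
Q(E_{b_{j+1}})<3/q\quad\text{for all }q,h\le j\text{ and all }Q\in\Gamma_{q,h}.
$$

Now let two samples have the same distribution $\rho\in\cC$. For any $q$, take $h$ with $\rho\in K_{q,h}$. At each stage $j\ge\max(q,h)$ the samples fail to be linked with probability less than $3/q$. Since $q$ is arbitrary, this probability tends to 0. By~(\ref{eq:conv}), two samples with different ergodic distributions are almost surely linked at only finitely many stages. There are finitely many pairs of samples, so (c) follows.
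\end{proof}

Condition (b) holds for the class of $\alpha$-mixing processes, by Theorem~\ref{th:main}. It also holds for every compact subset of $\cE$, mixing or not, and it is preserved by countable unions. Whenever it holds, the only thing to adjust in Algorithm~\ref{alg} is the number of lengths tried at each stage.

\subsection{Partially known target}
Finally, we return to real-valued samples that are only assumed to be stationary ergodic. To know $k$ is to know that the target belongs to a particular family of partitions. The next theorem describes all the families whose knowledge is sufficient. It contains the consistency statements for known $k$ and fixed $N$ in \cite{Ryabko:10clust,Khaleghi:16}, since a partition into $k$ clusters cannot refine a different one into $k$ clusters.

\begin{theorem}[what can replace $k$]\label{th:anti}
Let $\cP$ be a family of partitions of $\{1..N\}$. If no member of $\cP$ refines another, then some clustering function is strongly consistent whenever $I\in\cP$ and all $\rho_i\in\cE$. Otherwise, no clustering function is even weakly consistent under these assumptions, already for binary samples.
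\end{theorem}
\begin{proof}
For $\theta\ge0$ let $T(\theta)$ be the partition into connected components obtained by linking the samples with $\check d_{j(n)}\le\theta$. These partitions form a chain under refinement. If no member of $\cP$ refines another, the chain contains at most one member of $\cP$. Output this member if it exists, and anything otherwise. By~(\ref{eq:conv}), almost surely the chain contains $I$ for all large $n$: take $\theta=\Delta/2$, or a large $\theta$ if $k=1$. This proves the first statement.

Now let $I^1\ne I^2$ be members of $\cP$ such that $I^1$ refines $I^2$, and suppose that $F$ is weakly consistent. Let $A=\{0,1\}$, and let $I^2$ have $k$ clusters. For $\mu=(\mu_1,\dots,\mu_k)\in\cS^k$ define a joint distribution $P_\mu$ as follows. For each cluster of $I^1$, independently, draw one sequence and use it for all the samples of that cluster. The sequence has distribution $\mu_u$ if the cluster lies in the $u$th cluster of $I^2$. All samples have length $n$.

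The set $\cE$ is a dense $G_\delta$ in $\cS$ \cite{Parthasarathy:61}, and $\cS$ has no isolated points. Hence the tuples of distinct ergodic processes form a dense $G_\delta$ in the compact space $\cS^k$. For such tuples the target is $I^2$, so they are covered by the closed sets
$$
K_h=\{\mu\in\cS^k:P_\mu(F=I^2)\ge1/2\text{ for all }n\ge h\},\qquad h\in\N.
$$
By Baire's theorem, some $K_h$ contains a product of $k$ open balls. Each ball is convex and contains infinitely many ergodic processes. Choose $N^2$ of them in each ball, with all $kN^2$ distinct, and let $\mu_u$ be the uniform mixture of those chosen in the $u$th ball. Then $\mu\in K_h$.

Under $P_\mu$, each cluster of $I^1$ independently selects an ergodic process and draws its sequence from it. The selected processes are all different with probability at least $1-\binom N2/N^2>1/2$, and in that case the target is $I^1$. There are finitely many possible selections, so weak consistency gives $\liminf_nP_\mu(F=I^1)>1/2$. This contradicts $\mu\in K_h$.
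\end{proof}

\section{Conclusion}
We have shown that an unknown number of clusters can be recovered under a purely qualitative assumption. Mixing of each sample suffices for strong consistency, and one algorithm serves for all mixing rates. With $N=2$, this gives a strongly consistent homogeneity test for the class of all $\alpha$-mixing processes.

We have not tried to optimize the behaviour on short samples. With the default schedule our bounds apply only once $\log n$ is of order $\Delta^{-4}$. It would be interesting to know how large a sample is necessary for an algorithm that has to be consistent for all mixing rates at once.

Two questions about Theorem~\ref{th:iff} are also left open. The first is to find the corresponding criterion for strong consistency, which in view of \cite{Yao:26} may be different. The second is to extend the criterion to real-valued processes, where clustering functions need not be continuous.

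\end{document}
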